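# Differentially private contrastive gradients at an additive cost, in one backward pass

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive loss compares each record with the rest of its batch, so one record can move every per-record gradient. The leading private methods bound the resulting sensitivity and add matching noise to all $p$ model parameters. We ask whether the coupling between records has to be paid for in every parameter, and show that it does not. Under $\mu$-Gaussian differential privacy and for large enough batches, the minimax error for the summed contrastive gradient is $\Theta((C\sqrt p+\Lambda)/\mu)$. Here $C$ bounds the per-record gradients, and $\Lambda$ is an explicit coupling term that depends on neither $p$ nor the batch size. Every method that relies on adding data-independent noise to a statistic, including Logit-DP and group-level clipping, has error $\Omega((C+\Lambda)\sqrt p/\mu)$. Our optimal algorithm randomizes the gradients of the loss with respect to the embeddings and then takes an ordinary DP-SGD step. It uses one backward pass and the usual privacy accountant, at every temperature. By contrast, any deterministic black-box rule with the guarantees of Logit-DP needs $\Omega(\min\{n,d\})$ backward passes for batch size $n$ and embedding dimension $d$.

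## 1 Introduction

Embedding models for images and text are commonly pre-trained with a contrastive loss (Oord et al., 2018). When the data are sensitive, one would like to train them with DP-SGD (Abadi et al., 2016). That algorithm clips each record's gradient to norm $C$ and adds noise of norm about $C\sqrt p$, where $p$ is the number of parameters. Its analysis requires that a record affect only its own gradient, and contrastive losses violate this requirement.

Kong, Muñoz Medina and Ribero (2025) resolved the difficulty with Logit-DP, which clips the gradients of all $n^2$ pairwise similarities in a batch. The resulting sensitivity is bounded independently of $n$, but two costs remain. First, the effect of one record on the others multiplies the noise in every parameter. At inverse temperature $\beta$, their calculation gives a factor of order $e^{2\beta}$. Second, the $n^2$ gradients, or at least their norms, must be computed. The authors identify this as the bottleneck of their method.

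This paper asks whether these costs come from privacy itself or only from the use of sensitivity. Our starting point is that a new record acts in two ways. Its own gradient can point anywhere in $\mathbb R^p$. Its effect on another record must pass through that record's embedding, so it can be hidden by noise added to the embedding gradients before backpropagation. We make the following contributions.

- We give a framework for privatizing non-decomposable losses with one backward pass, ordinary per-record clipping and the standard accountant (Theorem 4.1).
- For the contrastive loss we obtain error at most $(C\sqrt p+5\Lambda)/\mu$ (Theorem 4.5). The first term equals the error of DP-SGD on a decomposable loss, including the constant. A similar bound holds for a general class of losses (Lemma 4.4).
- We prove a matching lower bound for all private mechanisms. We also show that methods based on data-independent noise lose a factor as large as $\sqrt p$, however they clip (Theorem 5.1).
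- We show that the computational bottleneck of Logit-DP is shared by every black-box method that backpropagates deterministic vectors (Theorem 5.2).

## 2 Preliminaries

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Clip}_C$ for projection onto the ball of radius $C$. The letter $c$ denotes positive absolute constants.

A record is a positive pair $(x_i,x_i')$ with an identifier. Fix an encoder $\Phi_w$ with parameters $w\in\mathbb R^p$. Let $u_i,v_i\in\mathbb R^d$ be the normalized embeddings of $x_i,x_i'$, and let $U_i,V_i\in\mathbb R^{d\times p}$ be their Jacobians in $w$. Then
$$\|u_i\|=\|v_i\|=1,\qquad U_i^\top u_i=V_i^\top v_i=0. \tag{1}$$
We identify a record with the tuple $(u_i,v_i,U_i,V_i)$. Every tuple satisfying (1) occurs for the single encoder $\Phi_w(u,U)=u+Uw$ at $w=0$.

Let $\mathcal L_X$ be a differentiable function of the embeddings in a batch $X$. We call $a_i=\partial\mathcal L_X/\partial u_i$ and $b_i=\partial\mathcal L_X/\partial v_i$ the *cotangents* of record $i$. By the chain rule,
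$$\nabla\mathcal L_X=\sum_i h_i,\qquad h_i:=U_i^\top a_i+V_i^\top b_i .$$
We call $h_i$ the *per-record gradient*.

*Organization.* The remainder of this section fixes the privacy notion, the losses and the baselines. Section 3 discusses earlier work, Section 4 develops the algorithm, and Section 5 gives the lower bounds. Section 6 concludes. All proofs are in Appendix A.

### 2.1 Differential privacy

Two batches are neighbors if one is obtained by adding a record to the other. The distance between two batches is the least number of additions and removals that turns one into the other.

Laws $\mathsf P,\mathsf Q$ are *$\mu$-close* if some Markov kernel maps $\mathcal N(0,1)$ to $\mathsf P$ and $\mathcal N(\mu,1)$ to $\mathsf Q$. Equivalently, at every level, no test of $\mathsf P$ against $\mathsf Q$ is more powerful than the best test between these two Gaussians. A mechanism is *$\mu$-GDP* if its output laws on any two neighbors are $\mu$-close. We use this equivalence and the following facts from Dong et al. (2022).

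- **(F1)** Closeness is symmetric and is preserved by post-processing. The laws $\mathcal N(y,s^2I)$ and $\mathcal N(y',s^2I)$ are $(\|y-y'\|/s)$-close.
- **(F2)** If two joint laws have $\mu_1$-close first marginals, and $\mu_2$-close conditional laws given each value of the first coordinate, then they are $\sqrt{\mu_1^2+\mu_2^2}$-close.
- **(F3)** The output laws of a $\mu$-GDP mechanism on batches at distance $t$ are $t\mu$-close.

By data processing, $\mu$-close laws satisfy $\mathrm{KL}\le\mu^2/2$ and $\chi^2\le e^{\mu^2}-1$.

### 2.2 Loss functions

**Definition 2.1 (Contrastive loss).** For $\beta>0$ and logits $Z_{ij}=\beta\langle u_i,v_j\rangle$, let
$$\mathcal L_X=\sum_i\Big(-Z_{ii}+\log\sum_j e^{Z_{ij}}\Big).$$

Put $K(u,v)=e^{\beta(\langle u,v\rangle-1)}$, $K_{ij}=K(u_i,v_j)$, $S_i=\sum_jK_{ij}$ and $P_{ij}=K_{ij}/S_i$. The cotangents are
$$a_i=\beta\Big(\sum_jP_{ij}v_j-v_i\Big),\qquad b_j=\beta\Big(\sum_iP_{ij}u_i-u_j\Big). \tag{2}$$

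As with DP-SGD, we require privacy on all batches of all sizes, and accuracy on batches that obey given bounds.

**Definition 2.2.** For $C,R>0$ and $0<\rho\le1$, let $\mathcal P_n(C,R,\rho)$ be the set of batches of size $n$ such that, for all $i$,
$$\|h_i\|\le C,\qquad \|U_i\|_F,\ \|V_i\|_F\le R,\qquad S_i\ge\rho n .$$
The *coupling term* of this class is
$$\Lambda:=\frac{R\sqrt{\beta\log(e/\rho)}}{\rho}.$$
The error of a mechanism $\mathcal M$ on a class $\mathcal P$ is
$$\mathrm{err}(\mathcal M,\mathcal P):=\sup_{X\in\mathcal P}\big(\mathbb E\|\mathcal M(X)-\nabla\mathcal L_X\|^2\big)^{1/2}.$$

The condition on $S_i$ always holds with $\rho=e^{-2\beta}$. By Jensen's inequality, it holds with $\rho=e^{-\beta}$ whenever the $v_j$ have mean zero.

**Definition 2.3 (Stable loss).** A loss is *$\gamma$-stable* if $\|(a_i,b_i)\|\le\gamma$ always, and adding a record to a batch of size $m$ changes each existing $(a_i,b_i)$ by at most $\gamma/m$.

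An example is the spreadout loss $\frac1{m-1}\sum_{i\ne j}\langle u_i,v_j\rangle^2$ treated by Kong et al., taken to be zero for $m\le1$. Each $a_i$ and $b_i$ is an average of $m-1$ vectors of norm at most $2$. One more term moves such an average by at most $4/m$, so the loss is $6$-stable.

### 2.3 Output perturbation schemes

**Definition 2.4.** A *$\mu$-GDP output perturbation* is a mechanism $\mathcal M(X)=H(X,\omega)+\zeta$ that is $\mu$-GDP for each fixed $\omega$. The seed $\omega$ and the noise $\zeta$ are independent, and their laws do not depend on $X$.

The statistic $H$ may be biased or expensive, and $\zeta$ need not be Gaussian or isotropic. The class includes batch-level clipping, Logit-DP, and clipping within random groups, for which $\omega$ assigns a group to each identifier.

The cheapest candidate is $H(X)=\sum_i\mathrm{Clip}_C(h_i)$. Its sensitivity is $\Omega(nC)$, because a large Jacobian turns a small change in $a_i$ into a change of size $C$ in the clipped gradient (take $t=1$ and $R$ large in Lemma A.2). Our algorithm keeps this form of clipping and changes the cotangents.

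## 3 Related work

The closest work is Logit-DP (Kong et al., 2025). At $\beta=1$ it clips each $\nabla Z_{ij}$ to norm $B$ and has sensitivity at most $2(1+e^2)B$. Huang et al. (2023) clip the whole batch gradient. Li et al. (2026) restrict the loss to random groups and clip one gradient per group. They report better accuracy than both earlier methods, although each record is compared with fewer negatives. Rodríguez-Vítores et al. (2025) treat sliced Wasserstein losses by clipping encoder Jacobians. All of these methods are output perturbations.

Several ingredients of our algorithm are known. Joint differential privacy is due to Kearns et al. (2014), and obtaining it from a private broadcast is the billboard argument of Hsu et al. (2014). Jain et al. (2018) alternate such broadcasts with private aggregation for matrix completion. Gaussian process noise for kernel sums is due to Hall et al. (2013). Private kernel embeddings (Harder et al., 2021) and noisy intermediate gradients (D. Chen et al., 2020) have been used to train generators, whose Jacobians do not involve private inputs. X. Chen et al. (2020) add noise before clipping to reduce bias. Li et al. (2022) perturb the similarity matrix of a contrastive loss under an assumed sensitivity bound. To our knowledge, the additive minimax rate and its separation from output perturbation are new.

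Our lower bounds use the mutual-information method of Bun and Steinke (2016) and the Hammersley–Chapman–Robbins inequality. Nikolov and Tang (2024) used the latter to show that data-independent Gaussian noise is nearly optimal for unbiased mean estimation. Menart and Nikolov (2025) bound the gradient queries needed for a whole private optimization problem. Our query bound concerns a single non-decomposable gradient.

## 4 Privatizing the cotangents

We first show that jointly private cotangents make per-record clipping private. We then construct such cotangents for the contrastive loss and for stable losses, and assemble the algorithm.

### 4.1 Computing privacy and error

A *sampler* maps a batch $X$ to random vectors $(\tilde a_i,\tilde b_i)_{i\in X}$. It is *jointly $\nu$-GDP* if, whenever $X'=X\cup\{z\}$, the laws of $(\tilde a_i,\tilde b_i)_{i\in X}$ on inputs $X$ and $X'$ are $\nu$-close. Nothing is required of the cotangents of $z$. Given a sampler, define
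$$\mathcal M(X)=\sum_{i\in X}\mathrm{Clip}_C\big(U_i^\top\tilde a_i+V_i^\top\tilde b_i\big)+\mathcal N(0,\sigma^2C^2I_p). \tag{3}$$

**Theorem 4.1.** *If the sampler is jointly $\nu$-GDP, then (3) is $\mu$-GDP with $\mu^2=\nu^2+\sigma^{-2}$. No bound on the Jacobians is needed.*

**Corollary 4.2.** *Apply (3) to a Poisson sample of rate $q$. Its output laws on datasets $D$ and $D\cup\{z\}$ are a common post-processing of $\mathcal N(0,1)$ and $(1-q)\mathcal N(0,1)+q\mathcal N(\mu,1)$. Hence the accounting for Poisson-sampled DP-SGD applies with noise multiplier $1/\mu$.*

We now define the sampler for the contrastive loss. Let $\xi$ be the centered Gaussian process on $\mathbb R^d$ with covariance $K$. Let $\psi=\nabla\xi/\beta$, and let $\psi'$ be a copy of $\psi$ independent of $\xi$. For fixed $s,S_0>0$, the *kernel sampler* returns
$$
\begin{aligned}
\hat S_i&=\max\{S_0,\ S_i+s\,\xi(u_i)\},\\
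\tilde a_i&=\beta\Big(\frac{\sum_jK_{ij}v_j+s\,\psi(u_i)}{\hat S_i}-v_i\Big),\\
\tilde b_j&=\beta\Big(\sum_i\frac{K_{ij}u_i}{\hat S_i}+\frac{s}{S_0}\psi'(v_j)-u_j\Big).
\end{aligned}\tag{4}
$$
The *fast kernel sampler* uses the same formulas, but takes the $2d$ coordinates of $\psi$ and $\psi'$ to be further independent copies of $\xi$.

**Lemma 4.3 (Contrastive loss).** *The kernel sampler is jointly $(\sqrt2/s)$-GDP. If $S_0=\rho n$ and $X\in\mathcal P_n(C,R,\rho)$, then*
$$\mathbb E\|\mathcal M(X)-\nabla\mathcal L_X\|^2\le p\sigma^2C^2+12s^2\Lambda^2 .$$
*The fast kernel sampler is jointly $(\sqrt3/s)$-GDP, and satisfies this bound with last term $16s^2(\beta R/\rho)^2$.*

Without kernel structure, independent noise suffices once the batch is large.

**Lemma 4.4 (Stable losses).** *For a $\gamma$-stable loss and a fixed integer $n$, let*
$$(\tilde a_i,\tilde b_i)=\min\{1,|X|/n\}\,(a_i,b_i)+\mathcal N\big(0,\tfrac{4\gamma^2s^2}{n}I_{2d}\big),$$
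*independently over $i$. This sampler is jointly $(1/s)$-GDP. Suppose that $|X|=n\ge68(\gamma Rs/C)^3$, and that $\|h_i\|\le C/2$ and $\|U_i\|_F,\|V_i\|_F\le R$ for all $i$. Then*
$$\mathbb E\|\mathcal M(X)-\nabla\mathcal L_X\|^2\le p\sigma^2C^2+16s^2\gamma^2R^2 .$$

### 4.2 Main algorithm

> **Algorithm 1: Cotangent-DP**
>
> **Input:** dataset $D$, initial weights $w$, sampling rate $q$, clip norm $C$, floor $S_0$, noise levels $s,\sigma$, stepsize $\eta$, number of steps $T$.
>
> Repeat $T$ times:
> 1. Draw a Poisson sample $X$ of $D$ and compute its embeddings.
> 2. Draw $(\tilde a_i,\tilde b_i)_{i\in X}$ from (4) with fresh noise.
> 3. Holding these vectors fixed, form the per-record losses $\ell_i(w)=\langle\tilde a_i,u_i(w)\rangle+\langle\tilde b_i,v_i(w)\rangle$.
> 4. Set $w\leftarrow w-\eta\big(\sum_i\mathrm{Clip}_C(\nabla\ell_i(w))+\mathcal N(0,\sigma^2C^2I_p)\big)$.

Step 4 is a standard DP-SGD step on the decomposable loss $\sum_i\ell_i$. Existing implementations, including fast per-record clipping (Lee and Kifer, 2021), therefore apply unchanged. Step 2 does not involve the encoder. The kernel sampler draws two Gaussian vectors of dimension at most $n(d+1)$, in time $O(n^3d^3)$. The fast sampler factors two $n\times n$ kernel matrices, in time $O(n^3+n^2d)$.

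**Theorem 4.5.** *For all $n,p,d,\beta,C,R,\rho$ and $\mu>0$, there are $s,\sigma,S_0$ for which (3) with the kernel sampler is $\mu$-GDP and*
$$\mathrm{err}\big(\mathcal M,\mathcal P_n(C,R,\rho)\big)\le\frac{C\sqrt p+5\Lambda}{\mu}.$$
*With the fast sampler, the same holds with $7\beta R/\rho$ in place of $5\Lambda$.*

The two bounds have the same order when $\log(1/\rho)=\Theta(\beta)$, and in particular when $\rho=e^{-\beta}$. The additive form carries over to optimization.

**Corollary 4.6.** *Suppose that $D\in\mathcal P_n(C,R,\rho)$ at every $w$, that $f=\mathcal L_D/n$ is $\lambda$-smooth, and that $f(w_0)-\inf f\le F$ with $F>0$. Let $\alpha=(C\sqrt p+5\Lambda)/(n\mu)$. With $q=1$ and suitable parameters, the whole run of Algorithm 1 is $\mu$-GDP and*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le2\sqrt{2\lambda F}\,\alpha+\alpha^2 .$$

## 5 Lower bounds

Throughout this section the loss is the contrastive loss.

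### 5.1 The optimal error

**Theorem 5.1.** *Let $d,p\ge2$, $\mu\le1$, $e^{-\beta}\le\rho\le1/e$, $C\le\beta R/2$ and $n\ge1/(\rho\mu)$. Write $\mathcal P=\mathcal P_n(C,R,\rho)$.*

*(a) With the infimum taken over all $\mu$-GDP mechanisms, and with absolute implied constants,*
$$\inf_{\mathcal M}\ \mathrm{err}(\mathcal M,\mathcal P)=\Theta\Big(\min\Big\{nC,\ \frac{C\sqrt p+\Lambda}{\mu}\Big\}\Big).$$

*(b) Every $\mu$-GDP output perturbation satisfies*
$$\mathrm{err}(\mathcal M,\mathcal P)\ge c\min\Big\{nC,\ \rho n\Lambda,\ \frac{(C+\Lambda)\sqrt p}{\mu}\Big\}.$$

Part (a) shows that every factor in $\Lambda$, including the logarithm, is necessary. The term $nC$ is the error of always returning zero.

For example, take $\beta\ge1$, $\rho=e^{-\beta}$ and $C=\beta R/2$, so that $\Lambda=\Theta(Ce^\beta)$. The two bounds become
$$\Theta\Big(C\min\Big\{n,\frac{\sqrt p+e^\beta}{\mu}\Big\}\Big)\qquad\text{and}\qquad\Omega\Big(C\min\Big\{n,\frac{\sqrt p\;e^\beta}{\mu}\Big\}\Big).$$
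Thus Algorithm 1 matches decomposable DP-SGD up to a constant for all $\beta\le\frac12\log p$. At the end of this range it needs batches of order $\sqrt p/\mu$ to reach error $\varepsilon nC$ for a small constant $\varepsilon$. Every output perturbation needs batches of order $p/\mu$.

### 5.2 The number of backward passes

Consider mechanisms that see the embeddings, but access the Jacobians only through queries
$$(i,a,b)\mapsto U_i^\top a+V_i^\top b .$$
A mechanism uses *$k$ passes* if it makes at most $k|X|$ queries on each batch $X$. Its queries are *deterministic* if each is determined by the identifiers, the embeddings and the earlier answers. Its final output may still be random. Algorithm 1 uses one pass. Logit-DP can be computed with $2\min\{n,d\}$ deterministic passes, by querying either all embeddings or a basis.

Let $\beta=1$, as in Kong et al. Let $\mathcal Q_n(B)$ consist of the batches in $\mathcal P_n(B,2dB,1/e)$ with $\|\nabla Z_{ij}\|\le B$ for all $i,j$. Logit-DP clips nothing on these batches.

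**Theorem 5.2.** *Let $m=\min\{n,d-2\}$, and let $k$ be an integer with $1\le k\le m/64$.*

*(a) A deterministic $k$-pass statistic that equals $\nabla\mathcal L_X$ on $\mathcal Q_n(B)$ has $L_2$-sensitivity at least $Bm/(32k)$.*

*(b) If also $k\le\sqrt p/(24\mu)$, then every $\mu$-GDP $k$-pass mechanism with deterministic queries satisfies*
$$\mathrm{err}(\mathcal M,\mathcal Q_n(B))\ge cB\min\Big\{n,\ \frac mk\cdot\frac{\sqrt p}{\mu}\Big\}.$$

By part (a), $\Theta(\min\{n,d\})$ deterministic passes are necessary and sufficient for sensitivity $O(B)$. Evaluating only the norms of the answers gives less information, so it cannot reduce this count. On the same class, Theorem 4.5 gives error at most $B(\sqrt p+39d)/\mu$ with one randomized pass.

## 6 Concluding remarks

The coupling in a contrastive loss adds a term to the privacy error that does not grow with the number of parameters when $C$, $R$, $\rho$ and $\beta$ are fixed. Adding noise before backpropagation attains this error and removes the need for pairwise gradients.

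The results have three limits. We have run no experiments. The lower bounds concern the release of one gradient, and do not bound the excess risk of a whole training procedure. Finally, $C$ must cover the actual per-record gradients, as in DP-SGD, and these can be large for a record that attracts much of the softmax mass. Privacy holds whether or not this bound is met. An optimal sampler with running time near $n^2d$ would be useful for very large batches.

## A Proofs

### A.1 Upper bounds

**Proof of Theorem 4.1.** Fix $X'=X\cup\{z\}$ and let $W=(\tilde a_i,\tilde b_i)_{i\in X}$. The two laws of $W$ are $\nu$-close. The sum of the clipped terms over $i\in X$ is the same function $g(W)$ on both inputs.

Given $W=y$, the output on $X$ has law $\mathcal N(g(y),\sigma^2C^2I)$. The output on $X'$ is a mixture of laws $\mathcal N(g(y)+h,\sigma^2C^2I)$, where $h$ is the clipped term of $z$ and so $\|h\|\le C$. By (F1), each component is $(1/\sigma)$-close to the first law. The power of a test against a mixture is the average of its powers against the components, so the mixture is also $(1/\sigma)$-close to the first law. Apply (F2) and discard $W$. ∎

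**Proof of Corollary 4.2.** For each $X\subseteq D$, Theorem 4.1 gives a kernel that maps $\mathcal N(0,1)$ to the law of $\mathcal M(X)$ and $\mathcal N(\mu,1)$ to the law of $\mathcal M(X\cup\{z\})$. The required post-processing draws a Poisson sample $X$ of $D$ and applies this kernel. ∎

**Proof of Lemma 4.3.** *Privacy.* Let
$$\varphi(u)=\Big(\sqrt{e^{-\beta}\beta^k/k!}\;u^{\otimes k}\Big)_{k\ge0}.$$
This is a smooth map into a Hilbert space, with $\langle\varphi(u),\varphi(v)\rangle=K(u,v)$. In particular, $\|\varphi(u)\|=1$ on the unit sphere.

Fix two neighbors. We work in the finite-dimensional span of the values and first derivatives of $\varphi$ at their embeddings. Let $G,G'$ be independent standard Gaussian vectors in that span. At these embeddings we may realize $\xi(u)=\langle G,\varphi(u)\rangle$, together with its gradient, and $\psi'(v)=\beta^{-1}\nabla_v\langle G',\varphi(v)\rangle$. Define
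$$W_1=\sum_j\varphi(v_j)+sG,\qquad \hat S(u)=\max\{S_0,\langle W_1,\varphi(u)\rangle\},\qquad W_2=\sum_i\frac{\varphi(u_i)}{\hat S(u_i)}+\frac s{S_0}G'.$$
Adding a record shifts the mean of $W_1$ by a unit vector. Given $W_1$, it shifts the mean of $W_2$ by a vector of norm at most $1/S_0$. By (F1) and (F2), the two laws of $(W_1,W_2)$ are $(\sqrt2/s)$-close.

Since $\nabla_uK(u,v)=\beta K(u,v)v$, the formulas (4) read
$$\tilde a_i=\frac{\nabla_u\langle W_1,\varphi(u)\rangle|_{u=u_i}}{\hat S(u_i)}-\beta v_i,\qquad \tilde b_i=\nabla_v\langle W_2,\varphi(v)\rangle|_{v=v_i}-\beta u_i .$$
So the cotangents of the shared records are the same function of $(W_1,W_2)$ on both inputs. This proves joint privacy.

For the fast sampler, use instead the three sums
$$\sum_j\varphi(v_j),\qquad \sum_jv_j\otimes\varphi(v_j),\qquad \sum_i\frac{u_i\otimes\varphi(u_i)}{\hat S(u_i)},$$
with independent Gaussian noise of scales $s$, $s$ and $s/S_0$. A new record shifts them by at most $1$, $1$ and $1/S_0$, the last conditionally on the first noisy sum. Contracting them with $\varphi(u_i)$, $\varphi(u_i)$ and $\varphi(v_i)$ gives the quantities in (4). Hence this sampler is jointly $(\sqrt3/s)$-GDP.

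*Error.* Let $\tilde h_i=U_i^\top\tilde a_i+V_i^\top\tilde b_i$ and $N=\sum_i\|\tilde h_i-h_i\|$. The map $\mathrm{Clip}_C$ is $1$-Lipschitz and fixes each $h_i$. The final noise in (3) is centered and independent of the sampler. Therefore
$$\mathbb E\|\mathcal M(X)-\nabla\mathcal L_X\|^2\le p\sigma^2C^2+\mathbb EN^2 .$$

Put $\epsilon_i=S_i/\hat S_i-1$. Since $S_i\ge S_0$, we have $|\hat S_i-S_i|\le s|\xi(u_i)|$, and so $|\epsilon_i|\le s|\xi(u_i)|/S_0$. Subtracting (2) from (4) gives
$$\tilde a_i-a_i=\beta\epsilon_i\sum_jP_{ij}v_j+\frac{\beta s}{\hat S_i}\psi(u_i),\qquad \tilde b_j-b_j=\beta\sum_i\epsilon_iP_{ij}u_i+\frac{\beta s}{S_0}\psi'(v_j).$$
It follows that
$$N\le\frac{\beta s}{S_0}\sum_i\Big(\kappa_i|\xi(u_i)|+\|U_i^\top\psi(u_i)\|+\|V_i^\top\psi'(v_i)\|\Big), \tag{5}$$
where $\kappa_i=\sum_jP_{ij}\big(\|U_i^\top v_j\|+\|V_j^\top u_i\|\big)$.

By (1), both $\|U_i^\top v_j\|$ and $\|V_j^\top u_i\|$ are at most $R\|u_i-v_j\|$. Let $L=\log(1/\rho)$. By concavity of the logarithm,
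$$\frac\beta2\sum_jP_{ij}\|u_i-v_j\|^2=\sum_jP_{ij}\log\frac1{K_{ij}}\le\log\sum_j\frac{P_{ij}}{K_{ij}}=\log\frac n{S_i}\le L .$$
Thus $\kappa_i\le2R\sqrt{2L/\beta}$.

For a unit vector $u$, the variable $\xi(u)$ has variance $1$. Differentiating $K$ once in each argument shows that $\psi(u)$ has covariance $I/\beta+uu^\top$. By (1),
$$\mathbb E\|U_i^\top\psi(u_i)\|^2=\|U_i\|_F^2/\beta\le R^2/\beta,$$
and the same bound holds for $V_i^\top\psi'(v_i)$. Applying Minkowski's inequality to (5), with $S_0=\rho n$, gives
$$(\mathbb EN^2)^{1/2}\le\frac{2sR\sqrt\beta}{\rho}\big(\sqrt{2L}+1\big)\le2\sqrt3\,s\Lambda .$$
The last step uses $(\sqrt{2L}+1)^2\le3(L+1)$.

For the fast sampler, $\psi(u)$ and $\psi'(v)$ have covariance $I$. Using $\kappa_i\le2R$ in (5) gives $(\mathbb EN^2)^{1/2}\le4s\beta R/\rho$. ∎

**Proof of Lemma 4.4.** Add a record to a batch of size $m\ge1$. If $m<n$, each existing scaled cotangent moves by at most $\frac mn\cdot\frac\gamma m+\frac\gamma n=\frac{2\gamma}n$. If $m\ge n$, it moves by at most $\gamma/m$. In both cases the concatenation of the $m$ cotangents moves by at most $2\gamma/\sqrt n$, and (F1) gives joint privacy. The case $m=0$ is trivial.

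When $|X|=n$, we have $U_i^\top\tilde a_i+V_i^\top\tilde b_i=h_i+g_i$. The $g_i$ are independent centered Gaussian vectors with $\mathbb E\|g_i\|^2\le Q^2/n$, where $Q^2=8\gamma^2s^2R^2$. Since clipping is $1$-Lipschitz, the total variance of $\sum_i\mathrm{Clip}_C(h_i+g_i)$ is at most $Q^2$.

For the bias, note that
$$\|\mathrm{Clip}_C(h_i+g_i)-(h_i+g_i)\|\le(\|g_i\|-C/2)_+\le\|g_i\|^4/C^3,$$
because $\max_{x>0}(x-a)/x^4=27/(256a^3)$. A centered Gaussian vector satisfies $\mathbb E\|g\|^4\le3(\mathbb E\|g\|^2)^2$. So the bias of the sum has norm at most $3Q^4/(nC^3)$. This is at most $Q$, since $n\ge68(\gamma Rs/C)^3\ge3(Q/C)^3$. The mean squared error is therefore at most $p\sigma^2C^2+2Q^2$. ∎

**Proof of Theorem 4.5.** Let $x=C\sqrt p$. For the kernel sampler let $y=5\Lambda$ and $\nu^2=2/s^2$. For the fast sampler let $y=7\beta R/\rho$ and $\nu^2=3/s^2$. In both cases Lemma 4.3 bounds the mean squared error by $x^2\sigma^2+y^2/\nu^2$. Choose
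$$\sigma^{-2}=\frac{\mu^2x}{x+y},\qquad\nu^2=\frac{\mu^2y}{x+y}.$$
The mechanism is then $\mu$-GDP by Theorem 4.1, and the bound equals $(x+y)^2/\mu^2$. ∎

**Proof of Corollary 4.6.** Apply Theorem 4.5 with parameter $\mu/\sqrt T$ in each step. The run is $\mu$-GDP by (F2). Take $\eta=1/(\lambda n)$, so that $w_{t+1}=w_t-g_t/\lambda$ with $\mathbb E\|g_t-\nabla f(w_t)\|^2\le T\alpha^2$. Smoothness gives
$$f(w_{t+1})\le f(w_t)-\frac{\|\nabla f(w_t)\|^2}{2\lambda}+\frac{\|g_t-\nabla f(w_t)\|^2}{2\lambda}.$$
Summing over $t$ bounds the average in the statement by $2\lambda F/T+T\alpha^2$. Take $T=\lceil\sqrt{2\lambda F}/\alpha\rceil$. ∎

### A.2 Lower bounds on the error

Let $\mathcal H=\{\pm p^{-1/2}\}^p$. The first lemma is a standard information bound.

**Lemma A.1.** *Let $(\mathsf P_\theta)_{\theta\in\mathcal H}$ and $\mathsf Q$ be laws on $\mathbb R^p$ with $\mathrm{KL}(\mathsf P_\theta\|\mathsf Q)\le p/4$ for all $\theta$. Then, for every $A>0$,*
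$$\max_\theta\ \mathbb E_{Y\sim\mathsf P_\theta}\|Y-A\theta\|^2\ge A^2/2 .$$

*Proof.* Draw $\theta$ uniformly and put $m_l=\mathbb E[\sqrt p\,\theta_l\mid Y]$. Pinsker's inequality and the independence of the coordinates of $\theta$ give
$$\frac12\sum_l\mathbb Em_l^2\le\sum_lI(\theta_l;Y)\le I(\theta;Y)\le\frac p4 .$$
The posterior mean minimizes the squared error, so
$$\mathbb E\|Y-A\theta\|^2\ge\frac{A^2}p\sum_l(1-\mathbb Em_l^2)\ge\frac{A^2}2.\qquad∎$$

**Lemma A.2.** *Let $d\ge2$ and $e^{-\beta}\le\rho\le1/e$. For every integer $1\le t\le\rho n$ and every unit vector $\theta\in\mathbb R^p$, there are $X,X'\in\mathcal P_n(C,R,\rho)$ at distance at most $2t$ with*
$$\nabla\mathcal L_X=0,\qquad\nabla\mathcal L_{X'}=A_t\theta,\qquad A_t\ge\tfrac16\min\{nC,\ t\Lambda\}.$$

*Proof.* Let $L=\log(1/\rho)\in[1,\beta]$, and choose $\phi\in(0,\pi/2]$ with $\cos\phi=1-L/\beta$. Then $\sin^2\phi\ge L/\beta$. The vector $v^*=\cos\phi\,e_1+\sin\phi\,e_2$ satisfies $K(e_1,v^*)=\rho$.

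Let $X$ consist of $n$ records $(e_1,v^*,-re_2\theta^\top,0)$, with $r\le R$ chosen below. Here $S_i=\rho n$ and $h_i=0$ for all $i$.

Obtain $X'$ by replacing $t$ of these records with $(e_1,e_1,0,0)$. Now $S_i=t+(n-t)\rho\in[\rho n,2\rho n]$. In every row, the new records receive total softmax weight $\tau=t/S_i\ge t/(2\rho n)$. Their own gradients vanish. Each old record has
$$a_i=\beta\tau(e_1-v^*),\qquad h_i=r\beta\tau\sin\phi\;\theta .$$
Choose $r=\min\{R,\ C/(\beta\tau\sin\phi)\}$. Both batches then lie in $\mathcal P_n(C,R,\rho)$, and
$$A_t=(n-t)\min\{C,\ R\beta\tau\sin\phi\}\ge\frac n2\min\Big\{C,\ \frac{tR\sqrt{\beta L}}{2\rho n}\Big\}.$$
The claim follows from $L\ge\frac12\log(e/\rho)$ and $4\sqrt2<6$. ∎

**Proof of Theorem 5.1.** (a) The upper bound follows from Theorem 4.5 and from the mechanism that returns zero. For the lower bound, let $E=\mathrm{err}(\mathcal M,\mathcal P)$, which we may assume to be finite.

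Apply Lemma A.2 with $t=\lfloor1/\mu\rfloor$, which lies in $[1,\rho n]$. By (F3), the two output laws are $2$-close. So the two error probabilities of any test between them sum to at least $2\Pr[\mathcal N(0,1)>1]>0.3$. By Markov's inequality, the test that compares $\langle\theta,\mathcal M\rangle$ with $A_t/2$ has error probabilities summing to at most $8E^2/A_t^2$. Hence
$$E\ge A_t/6\ge c\min\{nC,\ \Lambda/\mu\}. \tag{6}$$

Next let $t=\min\{\lfloor n/2\rfloor,\lfloor\sqrt{p/2}/\mu\rfloor\}$. This is at least $1$, since $n\ge3$ and $p\ge2$. Put $\tau=(n-t)/(n-t+te^{-\beta})\ge\frac12$. For $\theta\in\mathcal H$, let $X_\theta$ consist of $n-t$ records $(e_1,e_1,0,0)$ and $t$ records
$$\Big(e_1,\ e_2,\ -\frac C{\beta\tau}e_2\theta^\top,\ 0\Big).$$
The latter records have $a_i=\beta\tau(e_1-e_2)$, $h_i=C\theta$ and $\|U_i\|_F\le2C/\beta\le R$. Also $S_i\ge n/2\ge\rho n$ for all $i$. So $X_\theta\in\mathcal P$ and $\nabla\mathcal L_{X_\theta}=tC\theta$.

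Every $X_\theta$ is at distance $t$ from the batch formed by the first $n-t$ records. By (F3), the corresponding KL divergences are at most $t^2\mu^2/2\le p/4$. Lemma A.1 gives
$$E\ge tC/\sqrt2\ge c\min\{nC,\ C\sqrt p/\mu\}. \tag{7}$$
Together, (6) and (7) prove (a).

(b) Since $\zeta$ is independent of $H(X,\omega)$, we have $\operatorname{tr}\operatorname{Cov}(\zeta)\le E^2$. Choose a unit vector $\theta$ with $\operatorname{Var}\langle\theta,\zeta\rangle\le E^2/p$.

Fix $\omega$ and two neighbors $Y,Y'$, which need not lie in $\mathcal P$. By Cauchy–Schwarz,
$$|\mathbb E_{\mathsf P}g-\mathbb E_{\mathsf Q}g|^2\le\chi^2(\mathsf P\|\mathsf Q)\operatorname{Var}_{\mathsf Q}g .$$
Apply this to the two output laws for this $\omega$, with $g=\langle\theta,\cdot\rangle$. As $\mu\le1$, we obtain
$$|\langle\theta,H(Y,\omega)-H(Y',\omega)\rangle|\le\sqrt{e^{\mu^2}-1}\,\frac E{\sqrt p}\le\frac{3\mu E}{2\sqrt p}.$$

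Take $X,X'$ from Lemma A.2 with this $\theta$ and $t=\lfloor\min\{\rho n,\sqrt p/\mu\}\rfloor$. Sum the last inequality along a path of length at most $2t$, and average over $\omega$. This gives
$$|\langle\theta,\mathbb E\mathcal M(X')-\mathbb E\mathcal M(X)\rangle|\le3E .$$
Each of the two expectations is within $E$ of the true gradient. Hence $A_t\le5E$, and so
$$E\ge c\min\{nC,\ \rho n\Lambda,\ \Lambda\sqrt p/\mu\}.$$
Combining this with (7) proves (b). ∎

### A.3 The lower bound on passes

**Lemma A.3.** *In a matrix of rank at most $k$, all but at most $2k$ columns are linear combinations of the other columns with a coefficient vector of norm at most $1$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the kernel. Since $\operatorname{tr}(I-\Pi)\le k$, all but at most $2k$ indices satisfy $\Pi_{jj}\ge\frac12$. For such an index, the kernel vector $\Pi e_j/\Pi_{jj}$ has $j$-th entry $1$ and squared norm $1/\Pi_{jj}\le2$. Its other entries, negated, are the required coefficients. ∎

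**Proof of Theorem 5.2.** Let $t=8k\le m/8$, and let $r$ be an integer with $1\le r\le n/m$. Take orthonormal vectors $e_0,e_*,e_1,\dots,e_m$ in $\mathbb R^d$.

*The reference batch.* Let $Y$ have $n$ records, all with $u_i=e_0$ and zero Jacobians. For each $j\in\{1,\dots,m\}$, exactly $r$ records have $v_i=e_j$, and we say that these have type $j$. The remaining records have $v_i=e_*$. All logits vanish, so $Y\in\mathcal Q_n(B)$ and $\nabla\mathcal L_Y=0$.

Run the queries on $Y$. Suppose that record $i$ receives $k_i$ of them, so that $\sum_ik_i\le kn$. Let $F_i\in\mathbb R^{k_i\times m}$ have one row $(\langle a,e_j\rangle)_{j\le m}$ for each query $(i,a,b)$.

*A common set of types.* Let $J$ be a set of $t$ types and let $j\notin J$. Call $(i,j)$ *covered* if column $j$ of $F_i$ is a combination of the columns in $J$ with coefficients $x^{ij}\in\mathbb R^J$ satisfying $\|x^{ij}\|\le1$.

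Choose $t+1$ types uniformly at random. Let $j$ be uniform among them, and let $J$ consist of the others. By Lemma A.3, $(i,j)$ fails to be covered with probability at most $2k_i/(t+1)$. The average of this bound over $i$ is less than $\frac14$. So we can fix a set $J$ with at least $\frac34n(m-t)$ covered pairs.

Discard the pairs whose record has a type in $J$. There are at most $trm\le nm/8$ of these. Also discard the pairs in which $j$ is the type of record $i$, of which there are at most $n\le nm/64$. Let $G_i$ be the set of types $j$ for which $(i,j)$ remains. Then
$$\sum_i|G_i|\ge nm\Big(\frac{21}{32}-\frac18-\frac1{64}\Big)\ge\frac{nm}2 .$$

*Jacobians that the queries miss.* Define
$$y_i=\sum_{j\in G_i}\Big(e_j-\sum_{l\in J}x^{ij}_le_l\Big).$$
Then $\|y_i\|\le\sqrt2\,m$. Moreover, $y_i$ is orthogonal to $e_0$, to $e_*$, and to the vector $a$ of every query $(i,a,b)$ made on $Y$.

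For $\theta\in\mathcal H$, obtain $Y_\theta$ from $Y$ by setting $U_i=By_i\theta^\top$. By induction, the queries on $Y_\theta$ are the same as on $Y$, and all answers are zero. Thus the output has the same law on $Y_\theta$ as on $Y$.

*A nearby batch with a large gradient.* Obtain $X_\theta$ from $Y_\theta$ by changing $v_i$ to $e_*$ in the $tr$ records whose type lies in $J$. These two batches are at distance at most $2tr=16kr$.

In $X_\theta$ all logits vanish, so $S_i=n/e$ and $P_{ij}=1/n$. No $v_j$ equals an $e_l$ with $l\in J$, so $\nabla Z_{ij}=U_i^\top v_j\in\{0,B\theta\}$. Also $\|U_i\|_F\le2dB$ and $\langle y_i,v_i\rangle=0$. By (2),
$$h_i=\frac{Br|G_i|}{n}\,\theta,\qquad\|h_i\|\le B .$$
Hence $X_\theta\in\mathcal Q_n(B)$ and $\nabla\mathcal L_{X_\theta}=A\theta$, where $A\ge Brm/2$ does not depend on $\theta$.

*Part (a).* Take $r=1$. The statistic equals $0$ on $Y_\theta$ and $A\theta$ on $X_\theta$. Its sensitivity is therefore at least $A/(16k)\ge Bm/(32k)$.

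*Part (b).* Take $r=\lfloor\min\{n/m,\ \sqrt p/(24k\mu)\}\rfloor\ge1$. Since the output laws on $Y_\theta$ and $Y$ agree, (F3) gives
$$\mathrm{KL}\big(\mathcal M(X_\theta)\,\|\,\mathcal M(Y)\big)\le\frac{(16kr\mu)^2}{2}\le\frac{2p}9<\frac p4 .$$
By Lemma A.1, the error is at least
$$\frac A{\sqrt2}\ge\frac B{4\sqrt2}\min\Big\{n,\ \frac{m\sqrt p}{24k\mu}\Big\}.\qquad∎$$
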